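\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A least squares proof of duality for divergence projections]
{A least squares proof of duality for divergence projections on sets
of signed measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Broniatowski and Keziou on the
$\phi$-projection of a probability measure on a set of signed measures
defined by finitely many linear constraints: existence of Lagrange
multipliers, dual equality, and existence and uniqueness of the dual
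solution. The multiplier is written down as a weighted least squares
coefficient, and one variation, along the residual, shows that the
residual vanishes. The proof needs only the inverse of a Gram matrix and
the monotone convergence theorem, and it works under weaker assumptions.
Separately, we give a direct proof of the existence of projections on
closed sets, and correct an integrability condition in one of the
original existence statements.

\vspace{2mm}\noindent Key words: Divergence Projection; Moment
Constraints; Lagrange Multipliers; Weighted Least Squares; Dual
Attainment.
\end{abstract}

\subjclass[2020]{49N15; 90C25; 94A17; 62B10}

\maketitle
\tableofcontents

\section{Introduction and notation}

\noindent Let $(\mathcal{X},\mathcal{B},P)$ be a probability space and
$\mathcal{M}$ the space of finite signed measures on
$(\mathcal{X},\mathcal{B})$. We write $uP$ for the measure with density
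$u$. The words ``integrable'' and ``a.e.'' refer to $P$. Fix a lower
semi-continuous convex function $\varphi:\mathbb{R}\to[0,+\infty]$ with
$\varphi(1)=0$, whose domain has endpoints $a_\varphi<1<b_\varphi$,
possibly infinite. We call $\varphi$ differentiable if it is so on
$]a_\varphi,b_\varphi[$. Its conjugate is
$\varphi^*(t):=\sup_{y\in\mathbb{R}}\{ty-\varphi(y)\}$. The
$\phi$-divergence of $Q\in\mathcal{M}$ from $P$ is
\begin{equation*}
\phi(Q,P):=\int\varphi\left(\frac{dQ}{dP}\right)dP
\quad\text{if } Q\ll P,\qquad \phi(Q,P):=+\infty\quad\text{otherwise.}
\end{equation*}

\begin{definition}
For $\Omega\subset\mathcal{M}$, put
$\phi(\Omega,P):=\inf_{Q\in\Omega}\phi(Q,P)$. When this infimum is
finite, any $Q^*\in\Omega$ attaining it is a $\phi$-projection of $P$ on
$\Omega$.
\end{definition}

\noindent Let $g=(g_0,g_1,\ldots,g_l)^T$ be a vector of real measurable
functions with $g_0\equiv1$, so that its Euclidean norm satisfies
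$|g|\geq1$. The $g_i$ need not be integrable. They are taken linearly
independent: $\lambda^Tg=0$ a.e. only for $\lambda=0$. The constraint set
is
\begin{equation*}
M_g:=\left\{uP~:~\int|g|\,|u|\,dP<\infty,\quad
\int g\,u\,dP=(1,0,\ldots,0)^T\right\},
\end{equation*}
and the problem dual to the minimization of $\phi(\cdot,P)$ on $M_g$ is
the maximization of
\begin{equation*}
D(\lambda):=\lambda_0-\int\varphi^*\left(\lambda^Tg\right)dP,
\qquad\lambda=(\lambda_0,\ldots,\lambda_l)^T\in\mathbb{R}^{1+l}.
\end{equation*}
Consider the growth condition
\begin{equation}\label{growth}
\begin{array}{l}
\text{for some }\delta\in\,]0,1[\text{ and each }c\in[1-\delta,1+\delta],
\text{ there are reals }c_1,c_2,c_3\\
\text{with }\varphi(cy)\leq c_1\varphi(y)+c_2|y|+c_3
\text{ for all }y\in\mathbb{R}.
\end{array}
\end{equation}
Our subject is Theorem 5.1 of \citet{BK2006}, the result in which their
characterization and duality theories are brought together. We use the
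numbering of the arXiv reprint of that paper.

\begin{theorem}\label{main}
Let $\varphi$ be differentiable and satisfy (\ref{growth}). Let $Q^*=qP$
be a $\phi$-projection of $P$ on $M_g$ with the same support as $P$, that
is, $q\neq0$ a.e. Then
\begin{enumerate}
\item[(1)] $\varphi'(q)=\overline{\lambda}^Tg$ a.e. for some
$\overline{\lambda}\in\mathbb{R}^{1+l}$;
\item[(2)] $\phi(M_g,P)=\sup_\lambda D(\lambda)$, and
$\overline{\lambda}$ is the unique maximizer of $D$.
\end{enumerate}
\end{theorem}

\noindent The original statement asserts uniqueness only when $\varphi$
is essentially smooth. We shall not need that assumption.

\medskip
\noindent \citet{BK2006} prove (1) by the method of \citet{Csiszar1975}
and \citet{Ruschendorf1984}. They establish the integrability of
$q\varphi'(q)$ and a variational inequality, split $Q^*$ into its
positive and negative parts, and apply the Hahn--Banach theorem in the
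corresponding $L_1$ spaces. Part (2) is drawn from a dual representation
of $\phi$, which they derive from lower semi-continuity and biconjugation
in a locally convex space of measures.

\medskip
\noindent A second approach obtains the multiplier from a general duality
theorem. \citet{BL1991,BL1992} use quasi relative interiors, and
\citet{Leonard2008} uses Orlicz spaces. \citet{CM2012}, for strictly
convex integrands and nonnegative densities, use the value function, a
description of its domain, and the interchange of minimization and
integration. These theories reach further than Theorem \ref{main} in one
respect, since they do not require a projection to exist.
\citet{SA2026} treat a related problem on a cube, with continuous
constraints, by discretization and passage to the limit. The closest
elementary treatment we know is that of \citet{Zalinescu2017}. He
computes directional derivatives by monotone convergence, as we do, and
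proves that the relation in (1) is sufficient for optimality. He also
recovers this relation from the lemma on kernels of linear forms, under
further hypotheses which include the integrability of $\varphi'(q)u$ for
every $u$ in the underlying function space.

\medskip
\noindent Our aim is to prove Theorem \ref{main} without a separation or
duality theorem, and without studying a class of admissible variations.
We define $\overline{\lambda}$ by a formula and test optimality in one
direction. Taking a least squares residual as the variation is an old
device, familiar from the proof of du Bois-Reymond's lemma in the
calculus of variations. It does not apply as it stands, because
$\varphi'(q)$ and $g$ need not be square integrable and the perturbed
density may leave the domain of $\varphi$. The weight (\ref{weight})
removes both obstacles at once. This is the step that we have not found
in earlier work.

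\medskip
\noindent Section 2 constructs the multiplier, and section 3 deduces the
duality statements and finishes the proof of Theorem \ref{main}. Section
4 is a complement on the existence of projections, which that proof does
not use.

\section{Characterization of $\phi$-projections on sets defined by linear
constraints}

\noindent We work under the following assumption on a density $q$:
\begin{equation}\label{room}
\begin{array}{l}
\text{there is a measurable function }\rho,\text{ with }
0<\rho<\infty\text{ a.e., such that}\\
\rho\,|g|,\ \varphi(q+\rho)\text{ and }\varphi(q-\rho)
\text{ are integrable.}
\end{array}
\end{equation}
It implies $a_\varphi<q<b_\varphi$ a.e. For Theorem \ref{main} we shall
take $\rho=\delta|q|$.

\begin{theorem}\label{multiplier}
Let $\varphi$ be differentiable, and let $qP$ be a $\phi$-projection of
$P$ on $M_g$ satisfying (\ref{room}). Then
$\varphi'(q)=\overline{\lambda}^Tg$ a.e. for some
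$\overline{\lambda}\in\mathbb{R}^{1+l}$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{multiplier}}
Put $f:=\varphi'(q)$, which is finite a.e., and
\begin{equation}\label{weight}
w:=\frac{\rho}{|f|+|g|},\qquad
\overline{\lambda}:=\left(\int w\,gg^T\,dP\right)^{-1}\int w\,f\,g\,dP.
\end{equation}
Both integrands are bounded in norm by $\rho|g|$. The matrix is positive
definite, because $w>0$ a.e. and the $g_i$ are linearly independent. By
(\ref{weight}), the weighted residual $h:=w\,(f-\overline{\lambda}^Tg)$
satisfies
\begin{equation*}
|h|\leq(1+|\overline{\lambda}|)\,\rho
\qquad\text{and}\qquad\int g\,h\,dP=0.
\end{equation*}
Let $0<t\leq1/(1+|\overline{\lambda}|)$. Then $(q-th)P\in M_g$, and
$0\leq\varphi(q-th)\leq\varphi(q+\rho)+\varphi(q-\rho)$ by convexity. So
the function
\begin{equation*}
\Delta_t:=\frac{\varphi(q-th)-\varphi(q)}{t}+h\,\overline{\lambda}^Tg
\end{equation*}
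is integrable, and $\int\Delta_t\,dP\geq0$ since $qP$ is a projection. By
convexity again, as $t\downarrow0$,
\begin{equation*}
\Delta_t~\downarrow~-hf+h\,\overline{\lambda}^Tg
=-w\,(f-\overline{\lambda}^Tg)^2\qquad\text{a.e.}
\end{equation*}
Monotone convergence gives
$\int w\,(f-\overline{\lambda}^Tg)^2\,dP\leq0$. Hence
$f=\overline{\lambda}^Tg$ a.e. $\blacksquare$

\section{Dual equality and dual attainment}

\noindent Once the multiplier is known, it remains to write the duality
gap as the integral of the pointwise gap in Fenchel's inequality. This
computation is standard; compare \citet{CM2012}.

\begin{theorem}\label{duality}
Under the assumptions of Theorem \ref{multiplier},
$D(\lambda)\leq\phi(M_g,P)$ for all $\lambda\in\mathbb{R}^{1+l}$, with
equality if and only if $\lambda=\overline{\lambda}$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{duality}}
By definition, $\varphi^*(\lambda^Tg)\geq q\,\lambda^Tg-\varphi(q)$. The
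right side is integrable, with integral $\lambda_0-\phi(M_g,P)$. Thus
$D(\lambda)$ is well defined in $[-\infty,+\infty[$, and
\begin{equation*}
\phi(M_g,P)-D(\lambda)=
\int\left[\varphi^*(\lambda^Tg)-q\,\lambda^Tg+\varphi(q)\right]dP\geq0.
\end{equation*}
Equality holds exactly when, for a.e. $x$, the concave function
$y\mapsto y\,\lambda^Tg(x)-\varphi(y)$ is maximal at
$q(x)\in\,]a_\varphi,b_\varphi[$. This means
$\lambda^Tg=\varphi'(q)=\overline{\lambda}^Tg$ a.e., that is,
$\lambda=\overline{\lambda}$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}}
The functions $|q|\,|g|$ and $\varphi(q)$ are integrable, and by
(\ref{growth}) so are $\varphi((1+\delta)q)$ and $\varphi((1-\delta)q)$.
Since $q\neq0$ a.e., (\ref{room}) holds with $\rho=\delta|q|$. Theorems
\ref{multiplier} and \ref{duality} give (1) and (2). $\blacksquare$

\medskip
\noindent Another choice of $\rho$ disposes of the growth condition. The
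next result therefore also covers functions $\varphi$ with bounded domain
or exponential growth, which (\ref{growth}) excludes.

\begin{corollary}\label{interior}
Let $\varphi$ be differentiable, and let $qP$ be a $\phi$-projection of
$P$ on $M_g$ with $a_\varphi<q<b_\varphi$ a.e. Then conclusions (1) and
(2) of Theorem \ref{main} hold.
\end{corollary}

\noindent\textbf{Proof of Corollary \ref{interior}}
Let $N(x)$ be the least integer $n\geq|g(x)|$ such that
$\varphi(q(x)\pm1/n)\leq\varphi(q(x))+1$ for both signs. The function $N$
is measurable, and it is finite a.e. because $\varphi$ is continuous on
$]a_\varphi,b_\varphi[$. Then (\ref{room}) holds with $\rho=1/N$.
$\blacksquare$

\begin{remark}
If $\varphi$ is finite on $\mathbb{R}$, as for the $\chi^2$-divergence,
Corollary \ref{interior} puts no condition on the projection. In general
some condition is needed. Take $\varphi(y)=y\log y-y+1$ on $[0,+\infty[$,
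$l=1$ and $g_1=\mathbf{1}_A$ with $0<P(A)<1$. The projection is
$P(\cdot\,|\,A^c)$, whose density vanishes on $A$, and (1) fails because
$\varphi'(0+)=-\infty$.
\end{remark}

\section{Existence of $\phi$-projections on closed sets of signed
measures}

\noindent Let $\mathcal{F}$ be any class of real measurable functions and
$\mathcal{B}_b$ the class of bounded ones. Let $\mathcal{M}_\mathcal{F}$
consist of those $Q\in\mathcal{M}$ with $\int|f|\,d|Q|<\infty$ for all
$f\in\mathcal{F}$. Give it the topology $\tau_\mathcal{F}$ generated by
the maps $Q\mapsto\int f\,dQ$, $f\in\mathcal{F}\cup\mathcal{B}_b$. Put
$\psi(t):=\max\{\varphi^*(t),\varphi^*(-t)\}$. Here $\varphi$ need not be
differentiable, and the assumptions are
\begin{eqnarray}
&&\varphi(y)/|y|\to+\infty\quad\text{as }|y|\to\infty;\label{super}\\
&&\int\psi(\alpha f)\,dP<\infty\quad\text{for all }f\in\mathcal{F}
\text{ and }\alpha>0.\label{orlicz}
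\end{eqnarray}

\begin{theorem}\label{existence}
Under (\ref{super}) and (\ref{orlicz}), $P$ has a $\phi$-projection on
every $\tau_\mathcal{F}$-closed set
$\Omega\subset\mathcal{M}_\mathcal{F}$ with $\phi(\Omega,P)<\infty$.
\end{theorem}

\begin{remark}
Theorem 2.5 of \citet{BK2006} is the case $\mathcal{F}=\mathcal{B}_b$.
Their Theorem 2.7 assumes $\lim_{|y|\to\infty}\varphi(y)/|y|^r>0$ and
$\mathcal{F}\subset L_k(P)$, for conjugate exponents $1<r,k<\infty$. Then
$\psi(t)\leq C(1+|t|^k)$, so it is covered too. Their Theorem 2.6 has
$\varphi^*(\alpha|f|)$ in place of $\psi(\alpha f)$ in (\ref{orlicz}).
The two conditions agree when $a_\varphi>-\infty$, since then
$\varphi^*(-t)\leq|a_\varphi|\,t\leq|a_\varphi|\,\varphi^*(t)$ for
$t\geq0$. When $a_\varphi=-\infty$, the one-sided condition does not
suffice; see Example \ref{counter}.
\end{remark}

\begin{remark}
The ingredients below are known. Setwise limits are used for the
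Kullback--Leibler divergence by \citet{GOR1979}, and estimates like
(\ref{bound}) by \citet{ES2002} and \citet{BK2006}. \citet[section
5.3]{AH2021} obtain compactness of divergence balls through Orlicz
spaces. The arrangement here avoids the Dunford--Pettis theorem and a
separate study of lower semi-continuity.
\end{remark}

\noindent\textbf{Proof of Theorem \ref{existence}}
By (\ref{super}), $\varphi^*$ is finite, hence continuous. So $\psi$ is
continuous, even and convex, with $\psi(0)=0$. Put $m:=\phi(\Omega,P)$
and $K:=\{u:\int\varphi(u)\,dP\leq m+1\}$. Fenchel's inequality gives
$\alpha|fu|\leq\varphi(u)+\psi(\alpha f)$, so for measurable $f$ and
$\alpha>0$,
\begin{equation}\label{bound}
\|f\|:=\sup_{u\in K}\int|fu|\,dP\leq
\frac1\alpha\left(m+1+\int\psi(\alpha f)\,dP\right).
\end{equation}
For $f\in\mathcal{F}\cup\mathcal{B}_b$ this is finite, and dominated
convergence followed by $\alpha\to\infty$ shows that
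\begin{equation}\label{small}
\|f_j\|\to0\quad\text{whenever }|f_j|\leq|f|\text{ and }f_j\to0
\text{ pointwise.}
\end{equation}

Choose $Q_n=q_nP\in\Omega$ with $q_n\in K$ and $\phi(Q_n,P)\to m$. Fix a
free ultrafilter $\mathcal{U}$ on $\mathbb{N}$ and set
$Q^*(A):=\lim_\mathcal{U}Q_n(A)$ for $A\in\mathcal{B}$. This set function
is additive, and $|Q^*(A)|\leq\|\mathbf{1}_A\|$. It therefore vanishes on
$P$-null sets and, by (\ref{small}), is countably additive. Thus $Q^*=qP$
for some integrable $q$.

Enumerate the rationals as $t_1=0,t_2,\ldots$, and put
$\varphi_k(y):=\max_{j\leq k}\{t_jy-\varphi^*(t_j)\}$. Then
$0\leq\varphi_k\uparrow\varphi^{**}=\varphi$. For each $k$ there is a
simple function $s$ with $\varphi_k(q)=sq-\varphi^*(s)$, whence
\begin{equation*}
\int\varphi_k(q)\,dP=\lim_\mathcal{U}\int\left[sq_n-\varphi^*(s)\right]dP
\leq\lim_{n\to\infty}\phi(Q_n,P)=m.
\end{equation*}
Letting $k\to\infty$ yields $\phi(Q^*,P)\leq m$. In particular $q\in K$,
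and $Q^*\in\mathcal{M}_\mathcal{F}$ by (\ref{bound}).

Finally, let $f\in\mathcal{F}\cup\mathcal{B}_b$, and take simple
functions $s_j\to f$ with $|f-s_j|\leq|f|$. By (\ref{small}),
\begin{equation*}
\left|\lim_\mathcal{U}\int f\,dQ_n-\int f\,dQ^*\right|
\leq2\,\|f-s_j\|\to0.
\end{equation*}
So $Q_n\to Q^*$ along $\mathcal{U}$ in $\tau_\mathcal{F}$. As $\Omega$ is
closed, it contains $Q^*$, which is then a $\phi$-projection.
$\blacksquare$

\begin{example}\label{counter}
Let $P$ be uniform on $]0,1[$, let $\mathcal{F}=\{f\}$ with
$f(x)=x^{-2/5}$, and let
\begin{equation*}
\varphi(y)=(y-1)^2\ \text{ for }y\geq1,\qquad
\varphi(y)=(1-y)^{3/2}\ \text{ for }y\leq1.
\end{equation*}
Condition (\ref{super}) holds. Since $\varphi^*(t)=t+t^2/4$ for $t\geq0$
and $f\in L_2(P)$, we have $\int\varphi^*(\alpha|f|)\,dP<\infty$ for all
$\alpha>0$. The set
$\Omega:=\{Q\in\mathcal{M}_\mathcal{F}:\int f\,dQ=0\}$ is closed. For
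$0<\epsilon<1$ it contains the measure with density
$1-\epsilon^{-3/5}\mathbf{1}_{]0,\epsilon[}$, whose divergence from $P$
is $\epsilon^{1/10}$. Hence $\phi(\Omega,P)=0$. But only $P$ has
divergence zero, and $P\notin\Omega$. So $P$ has no $\phi$-projection on
$\Omega$.
\end{example}

\begin{thebibliography}{99}

\bibitem[Agrawal and Horel(2021)]{AH2021}
Agrawal, R. and Horel, T. (2021). Optimal bounds between $f$-divergences
and integral probability metrics. \emph{J. Mach. Learn. Res.},
\textbf{22}. arXiv:2006.05973.

\bibitem[Borwein and Lewis(1991)]{BL1991}
Borwein, J.~M. and Lewis, A.~S. (1991). Duality relationships for
entropy-like minimization problems. \emph{SIAM J. Control Optim.},
\textbf{29}, 325--338.

\bibitem[Borwein and Lewis(1992)]{BL1992}
Borwein, J.~M. and Lewis, A.~S. (1992). Partially finite convex
programming, Part I: Quasi relative interiors and duality theory.
\emph{Math. Programming}, \textbf{57}, 15--48.

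\bibitem[Broniatowski and Keziou(2006)]{BK2006}
Broniatowski, M. and Keziou, A. (2006). Minimization of
$\phi$-divergences on sets of signed measures. \emph{Studia Sci. Math.
Hungar.}, \textbf{43}, 403--442. Reprint: arXiv:1003.5457.

\bibitem[Csisz\'ar(1975)]{Csiszar1975}
Csisz\'ar, I. (1975). $I$-divergence geometry of probability
distributions and minimization problems. \emph{Ann. Probab.}, \textbf{3},
146--158.

\bibitem[Csisz\'ar and Mat\'u\v{s}(2012)]{CM2012}
Csisz\'ar, I. and Mat\'u\v{s}, F. (2012). Generalized minimizers of
convex integral functionals, Bregman distance, Pythagorean identities.
\emph{Kybernetika}, \textbf{48}, 637--689. arXiv:1202.0666.

\bibitem[Eichelsbacher and Schmock(2002)]{ES2002}
Eichelsbacher, P. and Schmock, U. (2002). Large deviations of
$U$-empirical measures in strong topologies and applications. \emph{Ann.
Inst. H. Poincar\'e Probab. Statist.}, \textbf{38}, 779--797.

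\bibitem[Groeneboom et~al.(1979)]{GOR1979}
Groeneboom, P., Oosterhoff, J. and Ruymgaart, F.~H. (1979). Large
deviation theorems for empirical probability measures. \emph{Ann.
Probab.}, \textbf{7}, 553--586.

\bibitem[L\'eonard(2008)]{Leonard2008}
L\'eonard, C. (2008). Minimization of entropy functionals. \emph{J. Math.
Anal. Appl.}, \textbf{346}, 183--204. arXiv:0710.1462.

\bibitem[R\"uschendorf(1984)]{Ruschendorf1984}
R\"uschendorf, L. (1984). On the minimum discrimination information
theorem. \emph{Statist. Decisions}, Suppl. 1, 263--283.

\bibitem[Shekhar and Agrawal(2026)]{SA2026}
Shekhar, S. and Agrawal, S. (2026). Dual representation of minimum
divergence under integral constraints. arXiv:2603.21027.

\bibitem[Z\u{a}linescu(2017)]{Zalinescu2017}
Z\u{a}linescu, C. (2017). On Lagrange multipliers in convex entropy
minimization. arXiv:1708.08302.

\end{thebibliography}

\end{document}
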